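# SumAvg-Envy-Free House Allocation: A Short Hardness Proof with Two Utility Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** SumAvg-envy-freeness is a fairness concept for weighted agents in which envy counts only if it is present both before and after utilities are divided by weights. Liu and Xiao, who introduced the concept, proved that finding a SumAvg-envy-free house allocation is NP-hard with two weights and three utility values. Their proof encodes 3-SAT by linked variable and clause gadgets. We give a direct reduction from Exact Cover whose correctness rests on one use of the pigeonhole principle. It also yields a stronger statement: hardness holds when every weight and every utility for a house is 1 or 2, and there are as many houses as agents. Together with a known algorithm, the reduction classifies the problem for all fixed finite sets of positive rational weights and non-negative integer utility values.

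## 1 Introduction

In house allocation, indivisible resources called houses are distributed so that every agent receives exactly one. A natural fairness requirement is envy-freeness: nobody should prefer another agent's house to her own. When agents have different entitlements, one can instead compare utilities per unit of weight, which leads to weighted envy-freeness [2]. Under either requirement, a polynomial-time algorithm finds a fair house allocation or reports that there is none [5, 3].

Liu and Xiao [8] proposed a common relaxation, *SumAvg-envy-freeness*, in which each ordered pair of agents has to pass only one of the two tests. Their main hardness result shows that this freedom makes the problem intractable. Finding a SumAvg-envy-free house allocation is NP-hard even with two weights and three utility values [8, Theorem 3].

This paper gives a simpler proof of that theorem, using only two utility values. The idea is as follows. Suppose that $k$ agents of low weight like the same $k$ houses and no others. If an agent of high weight takes one of these houses, then one of the $k$ agents is left out, and she envies any agent of low weight who lives there. So, when no house is vacant, agents of high weight take either all of the $k$ houses or none. This is the choice that an exact cover makes for a set of size $k$.

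### 1.1 More Related Work

**Weighted Models.** To our knowledge, the proof in [8] is the only earlier proof of the theorem. We keep a mechanism from its clause gadget: an agent of high weight can displace an agent of low weight without being envied by her.

**House Allocation.** Kamiyama et al. [6, Theorem 4.1] reduced Exact 3-Set Cover to proportional house allocation, with an agent for each element and a house for each occurrence of an element in a set. We use the same layout. They enforce the all-or-nothing choice through tuned utilities and an averaging argument. Our pigeonhole step takes the place of these, and is a simple case of the Hall-violator argument behind the algorithm of Gan et al. [5]. A group of identical agents competing for too few houses also appears in the hardness proof of Dai et al. [4] for subsidy minimization. For envy-free allocation of bundles, a reduction from exact cover was given by Aziz et al. [1].

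## 2 The Model and Our Contributions

Following [8], we use the prefix *Sum* for the unweighted concept and *Avg* for the weighted one. The next example shows the feature of their combination that we need.

**Example 1.** Two agents have weights 1 and 2. Both value house $r$ at 2 and house $r'$ at 1, so no house allocation is Sum-envy-free. Giving $r$ to the agent of weight 2 and $r'$ to the other is SumAvg-envy-free, because the first has her best house and the second finds that $1/1\ge 2/2$.

Our main contribution is the proof of Theorem 1. Its only external ingredient is the NP-completeness of Exact Cover. Table 1 compares it with the earlier reduction. Corollary 1 then determines which fixed sets of weights and utility values give a hard problem.

| | Liu and Xiao [8] | This paper |
|---|---|---|
| Source problem | 3-SAT | Exact Cover |
| Construction | variable and clause gadgets, linked through literals | element–set incidences and spare houses |
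| Roles of agents | four | two |
| Weights | $1, M$ | $1, 2$ |
| Utility values | $0, 1, M$ | $1, 2$ |

**Table 1.** The two reductions. Here $M$ is a constant.

## 3 Preliminaries

Let $A$ be a set of $n$ agents and $R$ a set of $m$ houses. Agent $a$ has a rational weight $w_a>0$ and a non-negative integer utility $u_a(r)$ for each house $r$. A *house allocation* is an injection $\pi:A\to R$, and we say that $a$ *holds* $\pi(a)$. Since only single houses are compared, these numbers fully describe the additive monotonic preferences of [8].

**Definition 1.** Under a house allocation $\pi$, agent $a$ *envies* agent $b$ if

$$
u_a(\pi(a))<u_a(\pi(b))
\qquad\text{and}\qquad
\frac{u_a(\pi(a))}{w_a}<\frac{u_a(\pi(b))}{w_b}. \tag{1}
$$

The allocation is *SumAvg-envy-free* (SAEF) if no agent envies another. It is *Sum-envy-free* (SEF) if the first inequality of (1) holds for no pair $(a,b)$.

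> **SAEF-House-Allocation**
>
> **Instance:** Agents $A$, houses $R$, weights $w_a$ and utilities $u_a(r)$ as above.
>
> **Task:** Return an SAEF house allocation, or report that none exists.

## 4 House Allocations

We first prove the hardness theorem and then identify the values for which the problem is easy.

### 4.1 Two weights and two utility values

Fix integers $0<\alpha<\beta$ and rationals $0<p<q$ with $\alpha/p\ge\beta/q$. The reader may keep in mind $\alpha=p=1$ and $\beta=q=2$.

Consider an instance with weights in $\{p,q\}$ and utilities in $\{\alpha,\beta\}$. An agent is *light* if her weight is $p$, and *heavy* otherwise. She *likes* the houses that she values at $\beta$.

**Property 1.** *Suppose that such an instance has $n=m$ and that every agent likes some house. A house allocation is SAEF if and only if both of the following hold.*

- **(H)** *Every heavy agent holds a house she likes.*
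- **(L)** *If a light agent does not hold a house she likes, then all houses she likes are held by heavy agents.*

*Proof.* The first inequality of (1) says that $a$ likes $\pi(b)$ but not $\pi(a)$. The second then reads $\alpha/w_a<\beta/w_b$, which is true if $w_a\ge w_b$ and false if $a$ is light and $b$ is heavy. Since $n=m$, every house has a holder. Hence (H) says exactly that no heavy agent is envious, and (L) that no light agent is. ∎

We reduce from the following problem, which Karp [7] proved NP-complete.

> **Exact Cover**
>
> **Instance:** A finite nonempty set $X$ and a family $\mathcal F$ of nonempty subsets of $X$ whose union is $X$.
>
> **Task:** Decide whether some subfamily $\mathcal C\subseteq\mathcal F$ partitions $X$.

**Theorem 1.** *Deciding whether an SAEF house allocation exists is NP-hard, even when $n=m$ and all weights and utilities lie in $\{1,2\}$. The same holds for weights in $\{p,q\}$ and utilities in $\{\alpha,\beta\}$, for any fixed rationals $0<p<q$ and integers $0<\alpha<\beta$ with $\alpha/p\ge\beta/q$.*

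*Proof.* Given $(X,\mathcal F)$, build the following instance in polynomial time.

*(a) Houses.* For each $S\in\mathcal F$, create a block of houses $R_S=\{r_{x,S}:x\in S\}$. Add $|X|$ spare houses, which nobody likes.

*(b) Agents.* For each $S\in\mathcal F$, create a group $A_S$ of $|S|$ light agents, who like exactly the houses in $R_S$. For each $x\in X$, create a heavy agent $a_x$, who likes exactly the houses $r_{x,S}$ with $x\in S\in\mathcal F$.

Here $n=m=|X|+\sum_{S\in\mathcal F}|S|$ and every agent likes some house, so Property 1 applies.

Suppose that $\mathcal C\subseteq\mathcal F$ partitions $X$. For $S\in\mathcal C$, give each house $r_{x,S}$ to $a_x$. For $S\notin\mathcal C$, give the houses of $R_S$ to the agents of $A_S$. The remaining $\sum_{S\in\mathcal C}|S|=|X|$ light agents take the spare houses. Condition (H) is immediate. Condition (L) holds because the agents in spare houses like only blocks that are filled by heavy agents.

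Conversely, take an SAEF house allocation, and let $\mathcal C$ consist of the sets $S$ for which some heavy agent holds a house in $R_S$. By (H), each $a_x$ holds some $r_{x,S}$, so $\mathcal C$ covers $X$. Now let $S\in\mathcal C$. Fewer than $|S|$ houses of $R_S$ remain for the $|S|$ agents of $A_S$, so one of them holds no house she likes. By (L), every house $r_{x,S}$ of $R_S$ is held by a heavy agent, and by (H) this agent is $a_x$. Since $a_x$ holds only one house, no element $x$ lies in two members of $\mathcal C$. Hence $\mathcal C$ partitions $X$. ∎

**Remark.** Theorem 1 implies [8, Theorem 3], which allows a third utility value. We can also match the exact numbers used there. For any fixed integer $M\ge2$, take $\alpha=p=1$ and $\beta=q=M$, and lower the heavy agents' utilities for spare houses to 0. A heavy agent still envies nobody exactly when she holds a house she likes, and the light agents are unaffected. The proof therefore applies unchanged, with weights exactly $1,M$ and utility values exactly $0,1,M$.

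### 4.2 Polynomially solvable cases

The condition $\alpha/p\ge\beta/q$ marks the boundary of hardness. To show this, we use the algorithm of Gan et al. [5, Theorem 2.2]. Given the rankings of $n$ agents over $m\ge n$ houses, with ties allowed, it decides in polynomial time whether an SEF house allocation exists, and finds one if so.

**Corollary 1.** *Fix a finite nonempty set $W$ of positive rationals and a finite nonempty set $V$ of non-negative integers. SAEF-House-Allocation with weights in $W$ and utilities in $V$ is NP-hard if there are $\alpha,\beta\in V$ with*

$$
0<\alpha<\beta
\qquad\text{and}\qquad
\frac{\beta}{\alpha}\le\frac{\max W}{\min W}.
$$

*Otherwise, it is solvable in polynomial time.*

*Proof.* If such $\alpha,\beta$ exist, apply Theorem 1 with $p=\min W$ and $q=\max W$.

Otherwise, suppose that the first inequality of (1) holds, and write it as $s<t$. Either $s=0$, or $t/s>\max W/\min W\ge w_b/w_a$. In both cases $s/w_a<t/w_b$, so the second inequality holds too. Thus SAEF and SEF coincide. If $m<n$, there is no house allocation, and if $m\ge n$, we run the algorithm of Gan et al. ∎

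The choice $V=\{0,1\}$ falls on the polynomial side, in agreement with [8, Observation 2]. So does every choice with $|W|=1$ or $|V|=1$. Unless P = NP, neither the number of weights nor the number of utility values in Theorem 1 can be reduced.

## 5 Conclusion

We have proved the NP-hardness of SAEF-House-Allocation by a direct reduction from Exact Cover. Two weights and two positive utility values suffice whenever the ratio of the weights is at least the ratio of the values.

Our reduction uses an unbounded number of distinct utility functions, whereas the problem is polynomial-time solvable when all agents share one [8, Theorem 4]. We leave open its complexity for a fixed number $k\ge2$ of distinct utility functions and arbitrary weights.
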